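\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{tikz}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\textsc{MB Poset Positional Game}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\WS}{\mathcal F}
\newcommand{\Ga}{\mathcal G}
\renewcommand{\emptyset}{\varnothing}

\title{Poset Positional Games:\\ Complexity Dichotomies for Height and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a poset positional game, the board is partially ordered and a vertex cannot be claimed before the vertices below it. Bagan et al.\ showed that the Maker-Breaker game with a single winning set of size~1 is solvable in polynomial time on posets of height~2 and is \NP-hard on posets of height~3. They asked about height~2 with two winning sets of size~1.

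We prove that both the height~3 problem and their open case are \PSPACE-complete. This leads to a dichotomy: for all upper bounds $h\geq 2$ on the height, $m\geq 1$ on the number of winning sets and $s\geq 1$ on their size, deciding the winner is \PSPACE-complete, apart from the known polynomial case $(h,m,s)=(2,1,1)$. We also prove \PSPACE-completeness for posets of width~2 with (arbitrarily many) winning sets of size~2. This was known for size~3, and size~1 is polynomial for every fixed width.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

\textbf{Positional games.} In a Maker-Breaker game, two players take turns claiming the vertices of a hypergraph, whose edges are called winning sets. Maker tries to own a whole winning set and Breaker tries to stop her. Schaefer~\cite{schaefer} proved that finding the winner is \PSPACE-complete. The role of the size of the winning sets is now understood: Galliot, Gravier and Sivignon~\cite{rank3} gave a polynomial-time algorithm for size at most~3, and Galliot~\cite{rank4} proved \PSPACE-completeness for size~4.

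\textbf{Poset positional games.} Motivated by the gravity rule of Connect-4, Bagan, Duch\^ene, Galliot, Gledel, Mikala\v{c}ki, Oijid, Parreau and Stojakovi\'c~\cite{ppg} added a partial order which dictates when a vertex may be claimed. Standard games are the case of height~1. For larger height, even the fight over a single vertex is nontrivial. With one winning set of size~1, they proved that the problem is polynomial for height~2 and \NP-hard for height~3 \cite[Theorems~5 and~9]{ppg}, without determining the exact complexity of the latter case. For height~2, they proved \NP-hardness with an unbounded number of winning sets of size~3, and asked about two winning sets of size~1 \cite[Theorem~8 and Open question~6]{ppg}. For width~2, they proved \PSPACE-completeness with winning sets of size~3 \cite[Theorem~11]{ppg}.

The height has also been studied for other games on posets. Impartial poset games, where a move deletes an element together with everything above it, are \PSPACE-complete for height~3 by a result of Grier~\cite{grier}, and for height~2 by a recent result of Hashimoto~\cite{hashimoto}. J\"arleberg and Sj\"ostrand~\cite{pomax} proved \PSPACE-completeness for height~3 in pomax games, where each player deletes maximal elements of their own color. The games considered here differ from both: every move takes exactly one vertex, and the two players have the same options.

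\subsection{Framework}

We follow the definitions of~\cite{ppg}. A \emph{poset positional game} $(X,\WS,P)$ consists of a finite set $X$ of vertices, a family $\WS\subseteq 2^X$ of winning sets and a partial order $P$ on $X$. The \emph{height} and the \emph{width} of $P$ are the largest cardinalities of a chain and of an antichain. We call a vertex \emph{unlocked} once all smaller vertices have been claimed, and \emph{available} if it is unlocked and unclaimed. A set is \emph{exhausted} when all its vertices have been claimed.

The players alternately claim one available vertex. Maker starts unless stated otherwise. She wins if she gets all the vertices of a winning set, and Breaker wins if the board is exhausted without this happening. The problem \prob{} asks whether Maker has a winning strategy. It belongs to \PSPACE, since a play has at most $|X|$ moves.

Our reductions start from a formula
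\[
\psi=\forall p_1\,\exists q_1\cdots\forall p_n\,\exists q_n\;(C_1\wedge\dots\wedge C_k),
\]
where each clause $C_j$ is a disjunction of three literals. Deciding whether $\psi$ is true is \PSPACE-complete~\cite{sm}, and hence so is deciding whether it is false. As usual, we view $\psi$ as a game in which Falsifier sets the $p_i$ and Satisfier sets the $q_i$, in the order of the quantifiers.

\subsection{Exposition of the results}

Section~\ref{sec:height} proves our main result, which covers every combination of bounds on the number and size of the winning sets, for every height other than~1.

\begin{theorem}\label{thm:main}
Fix $h\geq 2$, $m\geq 1$ and $s\geq 1$, each possibly infinite. Restrict \prob{} to posets of height at most $h$ with at most $m$ winning sets, all of size at most $s$. This problem is solvable in polynomial time if $(h,m,s)=(2,1,1)$, and is \PSPACE-complete otherwise.
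\end{theorem}

The polynomial case is \cite[Theorem~5]{ppg}. Raising a bound only adds instances, so it remains to prove hardness for $(2,2,1)$, $(2,1,2)$ and $(3,1,1)$. These are Theorems~\ref{thm:221}, \ref{thm:212} and~\ref{thm:311}. The same classification holds in the Maker-Maker convention (Corollary~\ref{cor:mm}).

In Section~\ref{sec:width}, we lower the size of the winning sets from 3 to 2 in the hardness result for width~2. This gives a second dichotomy, in terms of the width $w$ and the size $s$ (Corollary~\ref{cor:width}). Table~\ref{tab:results} compares our results with those of~\cite{ppg}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
poset & winning sets & in \cite{ppg} & in this paper\\ \hline\hline
$h=2$ & $m=1$, $s=1$ & \textsf{P} & \\
$h=2$ & $m=2$, $s=1$ & open & \PSPACE-complete (Th.~\ref{thm:221})\\
$h=2$ & $m=1$, $s=2$ & open & \PSPACE-complete (Th.~\ref{thm:212})\\
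$h=2$ & $s=3$ & \NP-hard & \PSPACE-complete (Th.~\ref{thm:main})\\
$h=3$ & $m=1$, $s=1$ & \NP-hard & \PSPACE-complete (Th.~\ref{thm:311})\\ \hline
$w=2$ & $s=3$ & \PSPACE-complete & \\
$w=2$ & $s=2$ & \textsf{P} for disjoint chains & \PSPACE-complete (Th.~\ref{thm:width})\\ \hline
\end{tabular}
\caption{Complexity of \prob. All parameters are upper bounds.}
\label{tab:results}
\end{table}

\section{Posets of small height}\label{sec:height}

A poset of small height cannot force the variables of $\psi$ to be played in order, and one or two winning sets cannot list its clauses. We first encode $\psi$ in an auxiliary game, in which it only matters which elements have been taken, and not by whom. We then express the rules of this game by a polynomial of bounded degree, whose monomials become vertices of the poset. The polynomial is read modulo~2 for height~2, and over the integers for height~3.

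\subsection{The alarm game}

We define a set $V=L\cup R$ of \emph{left} and \emph{right} elements, and call $L$ and $R$ its two \emph{sides}. Let $N=3n+k$. The set $V$ is partitioned into the following \emph{blocks}:
\begin{itemize}
\item for $1\leq i\leq n$, a \emph{variable block} $Q_i$ with left elements $\ell_i^0,\ell_i^1,\ell_i^*$ and right elements $r_i^0,r_i^1,r_i^*$;
\item for $1\leq j\leq k$, a \emph{clause block} with a left element $t_j$ and a right element $t'_j$;
\item $N+2$ \emph{reserve blocks}, each with one left and one right element.
\end{itemize}
In particular, $|V|$ is even. With respect to a set $S\subseteq V$, the block $Q_i$ is:
\begin{itemize}
\item \emph{fresh} if $S\cap Q_i=\emptyset$;
\item \emph{assigned} if $S\cap Q_i=\{\ell_i^a,r_i^b\}$ with $a,b\in\{0,1\}$, in which case it gives the values $p_i=a$, $q_i=b$;
\item \emph{declined} if $S\cap Q_i=\{\ell_i^a,r_i^*\}$ with $a\in\{0,1\}$.
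\end{itemize}
We say that $Q_i$ is \emph{due} if $Q_{i-1}$ is assigned (or $i=1$) and $Q_{i+1}$ is fresh (or $i=n$). There are $n+k$ \emph{alarms}:
\begin{itemize}
\item the alarm of $Q_i$ rings if $Q_i$ is both declined and due;
\item the alarm of $C_j$ rings if $t_j\in S$, every variable of $C_j$ is given a value by an assigned block, and these values make $C_j$ false.
\end{itemize}
Let $\alpha(S)$ be the number of ringing alarms. An alarm can only ring if some variable block has two elements in $S$ and four outside. Thus $\alpha(S)=0$ if $S=\emptyset$ or $|V\setminus S|\leq 3$.

The set $S$ is \emph{balanced} if it has equally many left and right elements in each block. It is \emph{safe} if it is balanced and $\alpha(S)=0$. The sets $\emptyset$ and $V$ are safe, and every set of odd size is unbalanced.

The \emph{alarm game} starts with $S=\emptyset$. In each round, Attacker adds a new element to $S$, and then Defender does the same. Attacker wins as soon as a round ends with $S$ unsafe. Defender wins if $S=V$ is reached without this happening.

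\begin{lemma}\label{lem:alarm}
If $\psi$ is true, then Defender wins the alarm game. If $\psi$ is false, then Attacker has a winning strategy in which she never takes a reserve element, and for which the final set $S$ satisfies one of the following:
\begin{enumerate}
\item $S$ is unbalanced and contains at most one reserve element;
\item $S$ is balanced, contains no reserve element, and $\alpha(S)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\psi$ is true, and fix a winning strategy for Satisfier. Defender always answers in the block where Attacker has just played, on the opposite side. This is possible and keeps $S$ balanced. His choice is arbitrary, except when Attacker plays in a fresh variable block $Q_i$:
\begin{itemize}
\item[(a)] If she takes a right element, he takes $\ell_i^*$. If she takes $\ell_i^*$, he takes any right element.
\item[(b)] If she takes $\ell_i^a$ with $a\in\{0,1\}$ and $Q_i$ is due, he takes $r_i^b$. Here $b$ is Satisfier's answer to $p_i=a$, given the values with which $Q_1,\dots,Q_{i-1}$ were assigned earlier.
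\item[(c)] If she takes $\ell_i^a$ with $a\in\{0,1\}$ and $Q_i$ is not due, he takes $r_i^*$.
\end{itemize}
A block can only become assigned through (b), so at most once, and only while the previous block (if any) is assigned. Hence the blocks that are assigned at some point are $Q_1,Q_2,\dots$, in this order, and (b) is well defined. Their values form the beginning of a play that follows Satisfier's strategy. These values falsify no clause, so no clause alarm rings at the end of a round.

A block $Q_i$ can only become declined through (c), at a time when it is not due. If $Q_{i+1}$ was not fresh at that time, it never is again. If $Q_{i-1}$ was not assigned at that time, it cannot become assigned later, because applying (b) to $Q_{i-1}$ requires $Q_i$ to be fresh. In both cases $Q_i$ is never due afterwards, so its alarm does not ring. Thus Defender wins.

Now suppose that $\psi$ is false. In round $i\leq n$, Attacker takes $\ell_i^a$, where $a$ is the value of $p_i$ prescribed by a winning strategy of Falsifier. By induction, $Q_1,\dots,Q_{i-1}$ are assigned before this round and all other blocks are untouched, so $Q_i$ is due. If Defender does not take a right element of $Q_i$, we get the first outcome. If he takes $r_i^*$, the alarm of $Q_i$ is the only one that rings, and we get the second outcome. Otherwise $Q_i$ becomes assigned and the game goes on.

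After $n$ such rounds, some clause $C_j$ is false, and Attacker takes $t_j$. If Defender does not take $t'_j$, we get the first outcome. If he does, the alarm of $C_j$ is the only one that rings, and we get the second outcome.
\end{proof}

We will use M\"obius inversion in the following form.

\begin{lemma}\label{lem:mobius}
Let $g\colon 2^V\to\mathbb Z$ be given as a sum of polynomially many terms. Assume that each term is bounded by an absolute constant and depends only on $S\cap Z$, for a given set $Z$ of at most $19$ elements. Then one can compute in polynomial time the nonzero members of a family of integers $(c_T)_{T\subseteq V}$ such that $\sum_T|c_T|$ is polynomially bounded and
\[
g(S)=\sum_{T\subseteq S}c_T\qquad\text{for all }S\subseteq V.
\]
\end{lemma}

\begin{proof}
For a single term $g_0$, take $c_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g_0(U)$ if $T\subseteq Z$, and $c_T=0$ otherwise. This gives a bounded number of bounded coefficients. Then add up over the terms.
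\end{proof}

Each alarm depends on at most three variable blocks and one element $t_j$, hence on at most 19 elements. So $\alpha$ is a sum of this kind.

\subsection{Posets of height 2}

\subsubsection{Two winning sets of size 1}

For $S\subseteq V$, let $\chi(S)$ be the number of pairs $(\ell,r)\in(L\setminus S)\times(R\setminus S)$ such that $\ell$ and $r$ lie in different blocks. Define
\[
f(S)=\alpha(S)+\chi(S).
\]
If $S$ is balanced and each block $Q$ has $n_Q$ left elements outside $S$, then $\chi(S)$ is the sum of $n_Qn_{Q'}$ over ordered pairs of distinct blocks, which is even. Therefore:
\begin{itemize}
\item[(F1)] if $S$ is balanced, then $f(S)\equiv\alpha(S)\pmod 2$;
\item[(F2)] if $|V\setminus S|=1$, then $f(S)=0$;
\item[(F3)] if $V\setminus S$ consists of a left and a right element from different blocks, then $f(S)=1$.
\end{itemize}
Write $f(S)=\sum_{T\subseteq S}c_T$ using Lemma~\ref{lem:mobius}. By (F1), $c_\emptyset=f(\emptyset)$ is even. We build a game $\Ga_2$ of height~2 as follows:
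\begin{itemize}
\item The minimal vertices are the elements of $V$.
\item For each $T$ with $c_T$ odd, we add a \emph{waiting vertex} above exactly the elements of $T$.
\item We add two \emph{targets}: $x_L$ above all of $L$, and $x_R$ above all of $R$.
\item The winning sets are $\{x_L\}$ and $\{x_R\}$.
\end{itemize}
During a play, $S$ denotes the set of claimed elements of $V$, and $\kappa$ the number of claimed targets. The number of unlocked waiting vertices has the parity of $f(S)$. On Maker's turn an even number of moves have been made, so the number of claimed waiting vertices has the parity of $|S|+\kappa$. Hence, \emph{on Maker's turn},
\begin{equation}\label{eq:parity}
\#\{\text{available waiting vertices}\}\equiv f(S)+|S|+\kappa\pmod 2 .
\end{equation}

The key point is that Breaker cannot afford to leave $S$ unbalanced, whatever waiting vertices are unlocked later.

\begin{lemma}\label{lem:unbalanced}
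Suppose that it is Maker's turn, $S$ is unbalanced, and $S$ contains at most one reserve element. Then Maker can claim a target before Breaker claims any.
\end{lemma}

\begin{proof}
Both targets are still locked, since some reserve block is untouched. Let $n_L(Q)$ and $n_R(Q)$ be the numbers of unclaimed left and right elements of a block $Q$. For a choice of signs $\varepsilon(Q)\in\{-1,+1\}$, set
\[
\mu_L=\sum_Q\varepsilon(Q)\,n_L(Q),\qquad \mu_R=-\sum_Q\varepsilon(Q)\,n_R(Q).
\]
We first choose the signs so that
\begin{equation}\label{eq:majority}
\mu_L\geq 0,\qquad\mu_R\geq 0,\qquad\mu_L+\mu_R\geq 1 .
\end{equation}
Set aside $N+1$ untouched reserve blocks. Give every other block $Q$ the sign $+1$ if $n_L(Q)\geq n_R(Q)$, and $-1$ otherwise. Whatever the signs of the blocks set aside, we have
\[
\mu_L+\mu_R=\sum_Q|n_L(Q)-n_R(Q)|\geq 1 .
\]
The blocks not set aside have $N+1$ left elements in total. So $\mu_L\leq 0$ if all the blocks set aside are negative, and $\mu_L\geq 0$ if they are all positive. Switching one of them changes $\mu_L$ by~2, so some choice gives $\mu_L\in\{0,1\}$. This choice satisfies~\eqref{eq:majority}, and we keep it for the rest of the game.

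Call an element \emph{good} if it is a left element of a positive block or a right element of a negative block, and \emph{bad} otherwise. Then $\mu_L$ is the number of good unclaimed elements of $L$ minus the number of bad ones, and likewise for $\mu_R$. A good left element and a good right element always lie in different blocks.

Consider a turn of Maker at which \eqref{eq:majority} holds and no target has been claimed. If a side is exhausted, she claims its target. Otherwise she obtains $\mu_L\geq 1$ and $\mu_R\geq 1$ by using the first rule that applies:
\begin{itemize}
\item If $\mu_L=0$ or $\mu_R=0$, then the corresponding side has a bad unclaimed element, and she claims it.
\item If some bad element is unclaimed, she claims it.
\item If some side has at least two unclaimed elements, she claims one of them.
\item Otherwise, $V\setminus S$ consists of one good element on each side. By (F3) and~\eqref{eq:parity}, the number of available waiting vertices is odd, and she claims one.
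\end{itemize}
Neither side is exhausted after this move, so Breaker cannot claim a target. His move changes at most one of $\mu_L$ and $\mu_R$, by~1, so \eqref{eq:majority} holds again. Since the board is finite, Maker eventually claims a target.
\end{proof}

\begin{theorem}\label{thm:221}
\prob{} is \PSPACE-complete for posets of height~2 with two winning sets, both of size~1.
\end{theorem}

\begin{proof}
The game $\Ga_2$ is built in polynomial time. We show that Breaker wins it if and only if $\psi$ is true.

Suppose that $\psi$ is true. As long as $|V\setminus S|\geq 4$ before Maker's move, Breaker answers each move in $V$ with Defender's winning strategy. He also answers each waiting vertex with another one. This is possible: on Maker's turn $S$ is safe and $\kappa=0$, so the number of available waiting vertices is even by (F1) and~\eqref{eq:parity}. No target is available on these turns, because $S$ is balanced and different from $V$.

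Eventually $V\setminus S$ consists of one element on each side. Breaker keeps answering waiting vertices until Maker claims one of these two elements, say the left one. He then claims $x_L$. Now $f(S)=0$ by (F2), $|S|$ is odd and $\kappa=1$, so the number of available waiting vertices is even again. Breaker answers them until Maker claims the last right element, and then he claims $x_R$ and wins.

Now suppose that $\psi$ is false. Maker follows Attacker's strategy from Lemma~\ref{lem:alarm}. Until the alarm game ends, Breaker's answers in $V$ keep $S$ balanced, so they are not reserve elements. If he ever answers with a waiting vertex, then $|S|$ is odd on Maker's turn and Lemma~\ref{lem:unbalanced} applies. Otherwise, we reach one of the two outcomes of Lemma~\ref{lem:alarm} with Maker to move. In the first one, Lemma~\ref{lem:unbalanced} applies directly.

In the second one, $|S|$ is even and $f(S)$ is odd by (F1). By~\eqref{eq:parity}, Maker has a waiting vertex available at each of her turns for as long as $S$ does not change. She claims waiting vertices until Breaker claims an element of $V$. Then $|S|$ is odd and $S$ contains at most one reserve element, so Maker wins by Lemma~\ref{lem:unbalanced}.
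\end{proof}

\subsubsection{One winning set of size 2}

As noted in \cite[Remark~3]{ppg}, exchanging the roles of the players turns several winning sets of size~1 into a single winning set. This also changes who starts, which we handle with one more vertex.

\begin{theorem}\label{thm:212}
\prob{} is \PSPACE-complete for posets of height~2 with a single winning set, of size~2.
\end{theorem}

\begin{proof}
Add an isolated vertex $z$ to $\Ga_2$, count it as a waiting vertex, and let Breaker start. There is one more unlocked waiting vertex, and the number of moves before each of Maker's turns is now odd. So \eqref{eq:parity} still holds, and so does Lemma~\ref{lem:unbalanced}, with the same proof.

Breaker's first move is in $V\cup\{z\}$. If it is in $V$, he loses by Lemma~\ref{lem:unbalanced}. If it is $z$, we obtain $\Ga_2$ with Maker to move. Hence the first player can secure both targets if and only if $\psi$ is true. It remains to rename this player Maker and to take $\{x_L,x_R\}$ as the only winning set.
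\end{proof}

\subsection{Posets of height 3}

We keep the top part of the construction of \cite[Theorem~9]{ppg}. The predecessors of the winning vertex $x$ form two classes, and an extra vertex $y$ above one class turns the game into a race to exhaust one's own class first. Below this, we arrange for Maker to gain moves in the race if Breaker fails to keep $S$ safe. The idea of punishing a deviation by releasing moves for the opponent also appears in the ``candy'' elements of~\cite{pomax}.

Define
\[
g(S)=2\alpha(S)+2\sum_Q\bigl(|S\cap Q\cap L|-|S\cap Q\cap R|\bigr)^2,
\]
where the sum runs over all blocks. Then $g(S)=0$ if $S$ is safe, and $g(S)\geq 2$ otherwise. Write $g(S)=\sum_{T\subseteq S}d_T$ using Lemma~\ref{lem:mobius}, and note that $d_\emptyset=0$. We build a game $\Ga_3$ on $X=V\cup A\cup B\cup\{x,y\}$ as follows:
\begin{itemize}
\item The minimal vertices are the elements of $V$.
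\item For each $T$ with $d_T\neq 0$, we add $|d_T|$ vertices above exactly the elements of $T$. They belong to $A$ if $d_T>0$, and to $B$ if $d_T<0$.
\item We add six \emph{guards} above all of $V$. Four of them belong to $A$ and two to $B$.
\item The vertex $x$ is above all of $A\cup B$, and the vertex $y$ is above all of $B$.
\item The only winning set is $\{x\}$.
\end{itemize}
The poset has height~3. Since $\sum_Td_T=g(V)=0$, we have $|A|=|B|+2$, and so $|X|$ is even.

Again, $S$ denotes the set of claimed elements of $V$. Maker's \emph{lead} $\lambda$ is the number of claimed vertices of $A$ minus the number of claimed vertices of $B$, regardless of who claimed them. While $x$ and $y$ are unclaimed, we have $\lambda\equiv|S|\pmod 2$ on Maker's turn. While $S\neq V$, the guards are locked, so
\begin{equation}\label{eq:stock}
\#\{\text{available vertices of }A\}-\#\{\text{available vertices of }B\}=g(S)-\lambda .
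\end{equation}
Since $V$ is safe, it follows that
\begin{equation}\label{eq:credit}
\text{if $S$ is unsafe and $\lambda\leq 1$, then some vertex of $A$ is available.}
\end{equation}

The first lemma is the race argument of \cite[Lemma~4 and Theorem~5]{ppg}, adapted to $\Ga_3$.

\begin{lemma}\label{lem:race}
At Maker's first turn with $S=V$, the lead $\lambda$ is even, and Maker wins if and only if $\lambda\geq 2$.
\end{lemma}

\begin{proof}
At most one guard has been claimed at this point. So the numbers $a$ and $b$ of unclaimed vertices of $A$ and $B$ are positive, $x$ and $y$ are locked, and $\lambda\equiv|V|\equiv 0\pmod 2$. All these $a+b$ vertices are available, and $a-b=2-\lambda$.

If $\lambda\geq 2$, then $a\leq b$. Maker plays in $A$ until it is exhausted. Breaker makes at most $a-1$ moves in the meantime, so $A$ is exhausted before $B$. As $x$ and $y$ are locked until $B$ is exhausted, the last vertex of $B$ is claimed at move $|X|-2$. This is a move of Breaker, and Maker then claims $x$.

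If $\lambda\leq 0$, then $b<a$. Breaker plays in $B$ until it is exhausted. Maker makes at most $b$ moves in the meantime, so $B$ is exhausted before $A$, and $y$ is unlocked. On Breaker's turn the number of unclaimed vertices is odd, so they never consist of just $x$ and one vertex of $A$. He can therefore always avoid claiming the last vertex of $A$. Maker has to claim it, and Breaker then claims $x$.
\end{proof}

Next, we show that Maker can keep a lead once she has one.

\begin{lemma}\label{lem:lead}
If $S\neq V$ and $\lambda\geq 1$ on Maker's turn, then Maker wins.
\end{lemma}

\begin{proof}
If $\lambda\geq 2$, she claims any element of $V$. If $\lambda=1$, then $|S|$ is odd, so $S$ is unsafe, and she claims a vertex of $A$ by~\eqref{eq:credit}. In both cases $\lambda\geq 2$ after her move, so $\lambda\geq 1$ after Breaker's answer. She repeats this until her first turn with $S=V$. The lead is then positive and even, and she wins by Lemma~\ref{lem:race}.
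\end{proof}

\begin{theorem}\label{thm:311}
\prob{} is \PSPACE-complete for posets of height~3 with a single winning set, of size~1.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mobius}, the game $\Ga_3$ is built in polynomial time. We show that Breaker wins it if and only if $\psi$ is true.

Suppose that $\psi$ is true. While $S\neq V$, Breaker answers a move in $V$ with Defender's winning strategy, a move in $A$ with a move in $B$, and a move in $B$ with a move in $A$. On each of Maker's turns, $S$ is then safe and $\lambda=0$. By~\eqref{eq:stock}, $A$ and $B$ have equally many available vertices, so Breaker's next answer exists. We reach $S=V$ with $\lambda=0$ and Maker to move, and Breaker wins by Lemma~\ref{lem:race}.

Now suppose that $\psi$ is false. Maker plays in two stages.
\begin{itemize}
\item In the first stage, she simulates the alarm game. Each simulated round starts on her turn, with $S$ safe and $\lambda=0$. She claims the element prescribed by Attacker's winning strategy, which makes $|S|$ odd and $S$ unsafe. Whenever Breaker plays in $B$, she restores $\lambda=0$ by playing in $A$, using~\eqref{eq:credit}. Eventually Breaker plays in $A$ or in $V$. In the first case $\lambda=1$, and Maker wins by Lemma~\ref{lem:lead}. In the second case, she treats his move as Defender's answer, which ends the round. By Lemma~\ref{lem:alarm}, some round ends with $S$ unsafe.
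\item In the second stage, it is Maker's turn, $\lambda=0$, and $S$ is unsafe and of even size. In particular $|V\setminus S|\geq 2$. By~\eqref{eq:credit}, she can play in $A$ to get $\lambda=1$, and she can restore $\lambda=1$ whenever Breaker plays in $B$. Eventually Breaker plays in $A$ or in $V$. Then $\lambda\geq 1$ and $S\neq V$ on Maker's turn, and she wins by Lemma~\ref{lem:lead}.\qedhere
\end{itemize}
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The constructions also apply to the \emph{Maker-Maker} convention, in which the winner is whichever player first owns a winning set.

\begin{corollary}\label{cor:mm}
The classification of Theorem~\ref{thm:main} also holds for deciding whether the first player has a winning strategy in the Maker-Maker convention.
\end{corollary}

\begin{proof}
With a single winning set, the first player wins in either convention exactly when she claims all of it. This settles the cases $(2,1,1)$, $(2,1,2)$ and $(3,1,1)$. For $(2,2,1)$, consider $\Ga_2$. In both directions of the proof of Theorem~\ref{thm:221}, the winner is the first to claim a target, so the same player wins the Maker-Maker game.
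\end{proof}

\section{Posets of bounded width}\label{sec:width}

In the reduction of \cite[Theorem~11]{ppg}, the players set the variables in order, and each clause is a winning set of size~3. We keep the first part. For each clause, we then let Breaker select one of its three literals, so that a winning set only has to compare this selection with one variable.

The selection takes place in the poset $H$ of Figure~\ref{fig:gadget}. It consists of two chains $u_1<u_2<u_3<u_4$ and $v_1<v_2<v_3$, with the additional relations $u_1<v_2$, $u_2<v_3$ and $v_1<u_4$. Its width is~2. The three vertices $u_1$, $v_2$ and $u_4$ are \emph{marked}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=18pt},
                    m/.style={v,fill=black!20}]
\node[m] (u1) at (0,1.8) {$u_1$};
\node[v] (u2) at (2,1.8) {$u_2$};
\node[v] (u3) at (4,1.8) {$u_3$};
\node[m] (u4) at (6,1.8) {$u_4$};
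\node[v] (v1) at (0,0) {$v_1$};
\node[m] (v2) at (2,0) {$v_2$};
\node[v] (v3) at (4,0) {$v_3$};
\foreach \s/\t in {u1/u2,u2/u3,u3/u4,v1/v2,v2/v3,u1/v2,u2/v3,v1/u4}
  {\draw[->] (\s) -- (\t);}
\end{tikzpicture}
\caption{The poset $H$. Arcs point to larger vertices, and the marked vertices are shaded.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:gadget}
Suppose that the players play on $H$ and that Breaker starts. Then Maker can claim at least one marked vertex. However, for any two marked vertices, Breaker can claim both.
\end{lemma}

\begin{proof}
We begin with Maker's strategy. If Breaker opens with $v_1$, she claims $u_1$. Otherwise he opens with $u_1$, and she claims $u_2$. If he then claims $v_1$, she claims $v_2$. Otherwise he claims $u_3$ and she claims $v_1$. Now $v_2$ and $u_4$ are both available, so she gets one of them.

For Breaker's strategies, let $\Pi$ be the position in which exactly $u_1,u_2,v_1,v_2$ have been claimed. Breaker is to move in $\Pi$, and he gets $u_4$: he claims $v_3$, which forces Maker to claim $u_3$.
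\begin{itemize}
\item To get $v_2$ and $u_4$, he claims $v_1$. Maker must claim $u_1$, and he claims $v_2$. Maker must then claim $u_2$, which gives $\Pi$.
\item To get $u_1$ and $v_2$, he claims $u_1$. If Maker claims $v_1$, he claims $v_2$. If she claims $u_2$, he claims $u_3$. She must then claim $v_1$, and he claims $v_2$.
\item To get $u_1$ and $u_4$, he claims $u_1$. Maker claims one of $u_2$ and $v_1$, and he claims the other. If she then claims $u_3$, he claims $u_4$. Otherwise she claims $v_2$, which gives $\Pi$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:width}
\prob{} is \PSPACE-complete for posets of width~2 with all winning sets of size~2.
\end{theorem}

\begin{proof}
We stack the following pieces, each one lying entirely below the next:
\begin{itemize}
\item for $i=1,\dots,n$: an antichain $\{p_i,\neg p_i\}$, a single vertex, an antichain $\{q_i,\neg q_i\}$, and a single vertex;
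\item for $j=1,\dots,k$: a single vertex, and a copy $H_j$ of $H$.
\end{itemize}
This poset has width~2. For each $j$, we match the three marked vertices of $H_j$ with the three literals of $C_j$. The resulting $3k$ pairs are the winning sets.

The pieces are exhausted one after the other. Each index $i$ accounts for six vertices and each index $j$ for eight. So Maker moves first in $\{p_i,\neg p_i\}$, while Breaker moves first in $\{q_i,\neg q_i\}$ and in $H_j$. Each player gets one literal of each variable, and we declare Maker's literals false. In this way, Maker acts as Falsifier and Breaker as Satisfier.

If $\psi$ is false, Maker can get all three literals of some clause $C_j$. By Lemma~\ref{lem:gadget}, she then claims a marked vertex of $H_j$ and wins. If $\psi$ is true, Breaker can get one literal in every clause $C_j$. By Lemma~\ref{lem:gadget}, he then claims the marked vertices of $H_j$ matched with the other two literals. He thus has a vertex in every winning set.
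\end{proof}

\begin{corollary}\label{cor:width}
Fix integers $w\geq 2$ and $s\geq 1$. For posets of width at most $w$ with winning sets of size at most $s$, \prob{} is solvable in polynomial time if $s=1$, and is \PSPACE-complete otherwise.
\end{corollary}

\begin{proof}
Hardness follows from Theorem~\ref{thm:width}. For $s=1$, we simplify the dynamic programming of \cite[Theorem~12]{ppg}. Until Maker wins, every claimed winning set belongs to Breaker, so a position is described by the set of claimed vertices alone. This set is downward closed, hence determined by its at most $w$ maximal elements. There are thus at most $(|X|+1)^w$ positions, which we evaluate by backward induction.
\end{proof}

\section{Conclusion and future work}

Unless $\textsf{P}=\PSPACE$, the polynomial case of height~2 with one winning set of size~1 cannot be extended by raising any of these three bounds. Further tractable cases must come from other restrictions, and we mention two.
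\begin{itemize}
\item In $\Ga_2$, every vertex except the two targets has at most 19 predecessors. We made no attempt to lower this number. Is the problem still hard when it is 2, so that the waiting vertices can be seen as the edges and loops of a multigraph on $V$?
\item The proof of Theorem~\ref{thm:width} relies on relations between the two chains. It does not address the question of~\cite{ppg} about two disjoint chains with winning sets of size at most~3.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{ppg}
G.~Bagan, E.~Duch\^ene, F.~Galliot, V.~Gledel, M.~Mikala\v{c}ki, N.~Oijid, A.~Parreau and M.~Stojakovi\'c.
\newblock Poset positional games.
\newblock In \emph{FUN 2024}, LIPIcs 291, pages 2:1--2:12, 2024.
\newblock Statement numbers refer to the full version, arXiv:2404.07700.

\bibitem{rank4}
F.~Galliot.
\newblock 4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete.
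\newblock arXiv:2509.13819, 2025.

\bibitem{rank3}
F.~Galliot, S.~Gravier and I.~Sivignon.
\newblock Maker-Breaker is solved in polynomial time on hypergraphs of rank 3.
\newblock arXiv:2209.12819, 2022.

\bibitem{grier}
D.~Grier.
\newblock Deciding the winner of an arbitrary finite poset game is PSPACE-complete.
\newblock In \emph{ICALP 2013}, LNCS 7965, pages 497--503, 2013.

\bibitem{hashimoto}
K.~Hashimoto.
\newblock The two-level poset game is PSPACE-complete.
\newblock arXiv:2610.19558, 2026.

\bibitem{pomax}
E.~J\"arleberg and J.~Sj\"ostrand.
\newblock Pomax games -- a family of integer-valued partizan games played on posets.
\newblock arXiv:1405.1914, 2014.

\bibitem{schaefer}
T.~J. Schaefer.
\newblock On the complexity of some two-person perfect-information games.
\newblock \emph{Journal of Computer and System Sciences}, 16:185--225, 1978.

\bibitem{sm}
L.~J. Stockmeyer and A.~R. Meyer.
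\newblock Word problems requiring exponential time (preliminary report).
\newblock In \emph{STOC 1973}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
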